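\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\w}{\bm\omega}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
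\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal convexification of distortion riskmetrics\\ under Wasserstein ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust portfolio selection with a nonconvex risk measure is usually made tractable by passing to a convex one, for instance from Value-at-Risk to Expected Shortfall. We determine how much of the resulting conservatism is unavoidable. For empirical benchmarks, polyhedral constraints, and Wasserstein balls with Euclidean cost, we identify the best polynomial-time guarantee that can be stated in terms of the loss distribution and the norm of a competing portfolio. It is the worst case over an explicit enlargement of the Wasserstein ball, governed by the ratio of the squared radius to the largest eigenvalue of the benchmark covariance.
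First, for Wasserstein order two, the enlarged worst case of a distortion riskmetric is convex in the portfolio, whatever the shape of the distortion, and never exceeds the concave-envelope bound.
Second, for order two and piecewise linear upper-semicontinuous distortions, an algorithm based on isotonic regression meets this guarantee in time polynomial in the input size and the number of digits of accuracy.
Third, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better guarantee. In particular, without a restriction on the covariance, the Expected Shortfall guarantee for Value-at-Risk cannot be improved.
For bounded losses, and up to an arbitrarily small change of radius, the same enlargement gives the limit of polynomial-time computation for every finite Wasserstein order and every law-invariant objective, also in factor models.
\end{abstract}

\section{Introduction}\label{sec:intro}

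Many of the criteria used to compare uncertain losses are not convex. Value-at-Risk (VaR), Range Value-at-Risk (RVaR), inter-quantile ranges, and the probability weighting of \citet{TK92} are examples. All of them are distortion riskmetrics in the sense of \citet{WWW20}. When the model $P_0$ for a vector $\mathbf X$ of asset losses is only an estimate, a criterion $\rho$ leads to the distributionally robust problem
\begin{equation}\label{eq:dro}
\inf_{\w\in\W}V_\rho(\w),\qquad
V_\rho(\w)=\sup\bigl\{\rho(\w^\top\mathbf X):W_p(F_{\mathbf X},P_0)\le\epsilon\bigr\}.
\end{equation}
Here $\W\subseteq\R^d$ is the set of feasible portfolios and $W_p$ is the Wasserstein distance of order $1\le p<\infty$ for the Euclidean norm.

The inner supremum is now well understood. \citet{LMWW22} compute it for coherent distortion risk measures and for VaR, and \citet{BPV24} use isotonic projections under additional moment constraints. \citet{LWW26} solve it for general distortion riskmetrics, and \citet{LVB26} treat Bregman--Wasserstein balls. Much less is known about the outer infimum, which is the problem a decision maker has to solve. \citet{LWW26} study it for elliptical benchmarks, and \citet{SJ21} obtain a convex reformulation for VaR with a Gaussian benchmark and a matching transport norm. For empirical benchmarks, optimization with VaR is NP-hard with or without ambiguity \citep{BR07,XA20}, and the exact reformulations are mixed-integer programs \citep{X21,CKW24}.

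The standard remedy replaces the distortion function $h$ by its concave envelope $h^*$. For VaR this gives Expected Shortfall (ES). ES is the smallest law-invariant convex risk measure above VaR \citep[Section~4.5]{FS16} and the best approximation in the class of \citet{NS06}. \citet{PWW25} show that the replacement loses nothing when the ambiguity set is closed under concentration. Wasserstein balls are generally not, and \citet{LWW26} prove that for $p>1$ the replacement is strictly conservative unless the benchmark quantile is flat on certain intervals. Refinements of the ES approximation perform better on many instances \citep{JX25,WJS26}.

This leaves a basic question. Is the conservatism of the concave envelope the price of tractability, and if not, what is that price? To make the question precise, we say that an algorithm achieves a bound $\Phi$ if it always finds $\widehat\w\in\W$ with
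\begin{equation}\label{eq:guarantee}
V_\rho(\widehat\w)\le\inf_{\w\in\W}\Phi\bigl(F_{\w},\epsilon\|\w\|_2\bigr),
\end{equation}
where $F_{\w}$ is the loss distribution of $\w$ under $P_0$ and $\Phi$ is increasing in its second argument. The two arguments of $\Phi$ are the quantities that determine $V_\rho(\w)$. Exact optimization, additive and multiplicative approximation, comparison at a larger radius or confidence level, and the concave-envelope method all give guarantees of this form.

We find the best achievable $\Phi$. Let $\bS$ be the covariance matrix of $P_0$, and suppose that $\theta\bS\preceq\epsilon^2\mathbf I$. The answer is the worst case of $\rho$ over
\begin{equation}\label{eq:ball}
\M_p^\theta(F,\delta)=\Bigl\{H:\ W_p^2(H,G)+\theta\bigl(\Var F-\Var G\bigr)\le\delta^2\ \text{ for some }G\cx F\Bigr\},
\end{equation}
where $\cx$ is the convex order. For distortion riskmetrics and $p=2$, this worst case decreases from the concave-envelope bound at $\theta=0$ to the original objective at $\theta=1$. To our knowledge, matching algorithmic and hardness results for \eqref{eq:dro} were not previously available. Table~\ref{tab:lit} summarizes the comparison.

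\begin{table}[t]
\centering\small
\caption{Results on the outer problem for nonconvex objectives under Wasserstein ambiguity.}
\label{tab:lit}
\begin{tabular}{@{}llll@{}}
\toprule
Literature & Objective & Benchmark & Result\\
\midrule
X21, CKW24 & VaR & empirical & mixed-integer reformulations\\
XA20 & VaR & empirical & NP-hardness; bicriteria bounds for covering\\
SJ21 & VaR & Gaussian & convexity for a matching transport norm\\
JX25, WJS26 & VaR & empirical & refinements of the ES approximation\\
LWW26 & distortion riskmetrics & elliptical & regularization; envelope error bounds\\
\midrule
This paper & distortion riskmetrics, $p=2$ & general & smallest convex counterpart\\
 & law-invariant, $1\le p<\infty$ & empirical & algorithms with matching NP-hardness\\
\bottomrule
\end{tabular}
\par\vspace{4pt}
\begin{minipage}{0.95\textwidth}\footnotesize
\textit{Notes.} X21: \citet{X21}; CKW24: \citet{CKW24}; XA20: \citet{XA20}; SJ21: \citet{SJ21}; JX25: \citet{JX25}; WJS26: \citet{WJS26}; LWW26: \citet{LWW26}. The VaR results are formulated for chance constraints. In the last two rows, optimality refers to bounds of the form \eqref{eq:guarantee}; the algorithm for general objectives needs bounded losses.
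\end{minipage}
\end{table}

There are three main results.
First, for $p=2$ and $0<\theta\le1$, Theorem~\ref{thm:convex} gives a dual representation of the worst-case distortion riskmetric over \eqref{eq:ball}. It shows that this value is convex in the portfolio for every benchmark with $\theta\bS\preceq\epsilon^2\mathbf I$. The distortion need not be concave, monotone, or continuous.
Second, Theorem~\ref{thm:algorithm} achieves this bound to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$. It applies to empirical benchmarks, polyhedral constraints, and piecewise linear upper-semicontinuous distortions, and it needs only isotonic regressions and the ellipsoid method.
Third, Theorem~\ref{thm:hard} and Corollary~\ref{cor:optimal} show that, unless $\mathrm P=\mathrm{NP}$, the bound cannot be lowered at any single pair $(F,\delta)$ with $F$ rational and $\delta^2>\theta\Var F$. With no complexity assumption, it is also the smallest convex counterpart at these pairs. The case $\theta=0$ turns the classical optimality of ES among convex risk measures into optimality among all polynomial-time methods. For VaR at levels above $1/2$, this holds even on the plain long-only simplex (Proposition~\ref{prop:simplex}).

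The role of \eqref{eq:ball} is not confined to distortions or to order two. The hardness theorem holds for every law-invariant $\rho$ and every finite $p$. Theorem~\ref{thm:general} matches it for bounded losses, up to an arbitrarily small change of radius, with a list of portfolios that does not depend on $\rho$. It also allows a fixed number of factors to be removed from $\bS$ before $\theta$ is computed.

Several ingredients come from earlier work. Distance to a convex-order cone is the barycentric weak transport cost of \citet{GRST17}; see also \citet{ACJ20}. For $p=2$, the cost in \eqref{eq:ball} is a variance-corrected cost of the kind studied by \citet{ABC19}. Averaging quantiles over intervals is the concentration of \citet{PWW25}. Our algorithm follows the round-or-cut principle of \citet{CFLP00}. The reduction uses the encoding of two-prover games as quadratic programs \citep{FL92,BR95}. What is new here is the identification of \eqref{eq:ball} as the computational limit of \eqref{eq:dro}, the convexity of the resulting objective, and the cutting planes that achieve it.

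Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:convex} develops the convex counterpart and the algorithm. Section~\ref{sec:hard} proves optimality, and Section~\ref{sec:general} treats general objectives and factor models. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Preliminaries and problem setup}\label{sec:setting}

\subsection{Wasserstein balls and distortion riskmetrics}

Let $\M_p$ be the set of distributions on $\R$ with finite $p$-th moment, and let $F^{-1}$ be the left-quantile function of $F$. The word ``increasing'' is used in the weak sense. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\K$ for its cone of increasing functions. The one-dimensional distance $W_p(F,G)$ is the $L^p(0,1)$ distance between $F^{-1}$ and $G^{-1}$. For $\rho:\M_p\to\R$ and $\delta\ge0$, put
\[
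\M_p(F,\delta)=\{H\in\M_p:W_p(H,F)\le\delta\},\qquad S_\rho(F,\delta)=\sup_{H\in\M_p(F,\delta)}\rho(H).
\]
We apply $\rho$ to a distribution, a random variable, or a quantile function without change of notation.

Let $\mathbf X_0\sim P_0$ have finite moments of order $p\vee2$, mean $\bm\mu$, and covariance $\bS$. Let $F_{\w}$ be the distribution of $\w^\top\mathbf X_0$. The projection theorem of \citet[Theorem~5]{MWW25} gives
\[
V_\rho(\w)=S_\rho\bigl(F_{\w},\epsilon\|\w\|_2\bigr).
\]

Let $\mathcal H$ be the set of functions $h:[0,1]\to\R$ of bounded variation with $h(0)=0$. The \emph{distortion riskmetric} of $h\in\mathcal H$ is
\[
\rho_h(X)=\int_0^\infty h(\p(X>x))\dd x+\int_{-\infty}^0\bigl[h(\p(X>x))-h(1)\bigr]\dd x .
\]
It is positively homogeneous and comonotonic additive, and $\rho_h(X+c)=\rho_h(X)+c\,h(1)$ \citep{WWW20}. We write $S_h$ and $V_h$ when $\rho=\rho_h$. Let $h^*$ be the concave envelope of $h$ and $\psi_{h^*}(u)=(h^*)'(1-u)$. Throughout, $\rho_h$ and $\rho_{h^*}$ are assumed to be finite on $\M_p$.

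Let $\widehat h$ be the upper-semicontinuous version of $h$. If $h=\widehat h$, let $\mathcal I_h$ be the collection of component intervals of $\{u:h(1-u)<h^*(1-u)\}$. A quantile function is \emph{flat on $\mathcal I_h$} if it is constant on each of them. We use the following results, where $1/p+1/p'=1$.

\begin{lemma}[Proposition~1 and Theorem~1 of \citealp{LWW26}]\label{lem:LWW}
For $h\in\mathcal H$, $F\in\M_p$, and $\delta>0$,
\begin{equation}\label{eq:envelope}
S_{h^*}(F,\delta)=\rho_{h^*}(F)+\delta\|\psi_{h^*}\|_{p'}.
\end{equation}
Suppose that $h=\widehat h$ and $h^*\not\equiv0$. If $F^{-1}$ is flat on $\mathcal I_h$, then $S_h(F,\delta)=S_{h^*}(F,\delta)$. For $p>1$, the converse also holds.
\end{lemma}

Finally, let $\Lambda_F(t)=\int_{1-t}^1F^{-1}(u)\dd u$. Recall that $G\cx F$ if and only if $\Lambda_G\le\Lambda_F$ on $[0,1]$ with equality at $1$. In that case $\rho_{h^*}(G)\le\rho_{h^*}(F)$ and, for $F\in\M_2$,
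\begin{equation}\label{eq:cx}
\ip{z}{G^{-1}}\le\ip{z}{F^{-1}},\qquad z\in\K.
\end{equation}

\subsection{Instances and guarantees}

An \emph{instance} consists of the empirical distribution $P_0$ of $N$ rational scenarios in $\R^d$, a nonempty polytope $\W$ given by rational linear constraints, and a rational radius $\epsilon>0$. Both $N$ and $d$ are part of the input. For $\theta\ge0$, it is a \emph{$\theta$-instance} if
\begin{equation}\label{eq:theta}
\theta\bS\preceq\epsilon^2\mathbf I .
\end{equation}
Every instance satisfies \eqref{eq:theta} for all $\theta\le\epsilon^2/\lambda_{\max}(\bS)$. More generally, a \emph{$(\theta,k)$-instance} comes with a rational factor covariance $\bS_0$ of rank at most $k$ such that
\[
0\preceq\bS_0\preceq\bS\qquad\text{and}\qquad\theta(\bS-\bS_0)\preceq\epsilon^2\mathbf I .
\]

A \emph{bound} is a function $\Phi(F,\delta)\in(-\infty,\infty]$ that is increasing in $\delta$. An algorithm \emph{achieves} $\Phi$ on a class of instances if it always returns a feasible portfolio satisfying \eqref{eq:guarantee}, or a list of feasible portfolios containing one. A distribution is \emph{rational} if it has finitely many atoms, with rational locations and probabilities.

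\subsection{Diversified Wasserstein balls}

For $F\in\M_{p\vee2}$ and $\delta,\theta\ge0$, we call the subset $\M_p^\theta(F,\delta)$ of $\M_p$ in \eqref{eq:ball} a \emph{diversified ball}, and define
\[
S_\rho^\theta(F,\delta)=\sup_{H\in\M_p^\theta(F,\delta)}\rho(H),\qquad
V_\rho^\theta(\w)=S_\rho^\theta\bigl(F_{\w},\epsilon\|\w\|_2\bigr).
\]
To explain the name, average several portfolios that all have loss distribution $F$ and radius $\epsilon\|\w\|_2=\delta$. The average has a distribution $G\cx F$, which a nonconvex risk measure may rate as worse than $F$. However, its radius is smaller. Under \eqref{eq:theta}, the function $\epsilon^2\|\w\|_2^2-\theta\Var F_{\w}$ is convex, so the squared radius of the average is at most $\delta^2-\theta(\Var F-\Var G)$. The diversified ball is the union of the Wasserstein balls allowed by these two restrictions.

\begin{proposition}\label{prop:basic}
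Let $1\le p<\infty$, $h\in\mathcal H$, $F\in\M_{p\vee2}$, and $\delta,\theta\ge0$.
\begin{enumerate}[(i)]
\item We have $S_h(F,\delta)\le S_h^\theta(F,\delta)\le S_{h^*}(F,\delta)$. If $p=2$ and $\theta\le1$, then
\[
S_h^\theta(F,\delta)\le S_h\Bigl(F,\sqrt{\delta^2+(1-\theta)\Var F}\Bigr),
\]
and in particular $S_h^1=S_h$.
\item Suppose that $h=\widehat h$, $h^*\not\equiv0$, and $\delta>0$. Then $S_h^0(F,\delta)=S_{h^*}(F,\delta)$. If $p=2$ and $\theta>0$, then $S_h^\theta(F,\delta)=S_{h^*}(F,\delta)$ if and only if $F^{-1}$ is flat on $\mathcal I_h$.
\end{enumerate}
\end{proposition}

Thus, in the setting of part~(ii) with $p=2$, every positive $\theta$ improves on the envelope bound wherever that bound is not already exact.

\section{Convexification and portfolio selection for order two}\label{sec:convex}

In this section, $p=2$ and $0<\theta\le1$.

\subsection{Dual representation and convexity}

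A \emph{partition} $\cP$ is a division of $(0,1]$ into finitely many cells $(a,b]$. A \emph{$\cP$-step function} is constant on each cell, and $f_\cP$ denotes the function obtained by averaging $f$ over each cell. For $h\in\mathcal H$, define
\[
\psi_\cP(u)=\frac{h(1-a)-h(1-b)}{b-a},\qquad u\in(a,b]\in\cP .
\]
No regularity of $h$ is needed for this definition, and summation by parts gives
\begin{equation}\label{eq:step}
\rho_h(y)=\ip{\psi_\cP}{y}\qquad\text{for every increasing $\cP$-step function }y.
\end{equation}
Let $\D_\cP$ be the set of pairs $(z,\tau)$, with $z$ an increasing $\cP$-step function and $\tau\ge0$, such that
\begin{equation}\label{eq:D}
\int_0^1z(u)\dd u=h(1)\qquad\text{and}\qquad\|z-\psi_\cP\|^2+\theta\tau^2\le\theta\|\psi_\cP\|^2 .
\end{equation}
Let $\D$ be the union of the sets $\D_\cP$ over all partitions. It depends only on $h$ and $\theta$.

\begin{theorem}\label{thm:convex}
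Let $p=2$, $0<\theta\le1$, and $h\in\mathcal H$.
\begin{enumerate}[(i)]
\item For $F\in\M_2$ and $\delta\ge\sqrt{\theta\Var F}$,
\begin{equation}\label{eq:dual}
S_h^\theta(F,\delta)=\sup_{(z,\tau)\in\D}\Bigl\{\ip{z}{F^{-1}}+\tau\sqrt{\delta^2-\theta\Var F}\Bigr\}.
\end{equation}
\item For every benchmark $P_0$ with $\theta\bS\preceq\epsilon^2\mathbf I$, the function $V_h^\theta$ is finite and convex on $\R^d$, and $V_h\le V_h^\theta\le V_{h^*}$.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:dual} is a representation in the style of \citet{K01}. Each term is a convex distortion riskmetric of the portfolio loss plus a multiple of the seminorm $(\w^\top(\epsilon^2\mathbf I-\theta\bS)\w)^{1/2}$. The envelope formula \eqref{eq:envelope} uses the single spectrum $\psi_{h^*}$. In \eqref{eq:dual}, the spectrum adapts to the portfolio.

\subsection{Cutting planes from isotonic regression}

The supremum in \eqref{eq:dual} runs over all partitions, but we do not need to evaluate it. The next result shows that one isotonic regression gives either an element of $\D$ or an upper bound on the original worst case. The regression is applied to the benchmark quantile shrunk by the factor $\theta$.

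\begin{proposition}\label{prop:alternative}
Let $0<\theta\le1$, let $x$ be an increasing $\cQ$-step function with mean zero, and let $\delta=(s^2+\theta\|x\|^2)^{1/2}$ with $s\ge0$. For $\lambda\ge0$, let $z_\lambda$ be the projection of $\psi_\cQ+\lambda\theta x$ onto $\K$, let $\cP$ be the partition into its level sets, and put
\[
m(\lambda)=\ip{z_\lambda}{x}+\lambda s^2,\qquad R=\bigl(s^2+\theta\|x_\cP\|^2\bigr)^{1/2}.
\]
\begin{enumerate}[(i)]
\item The function $m$ is $\delta^2$-Lipschitz, and $m(\lambda)\ge\ip{\psi_\cQ}{x}+\lambda\delta^2$.
\item If $\lambda R\le\|\psi_\cP\|$, then $(z_\lambda,\lambda s)\in\D$.
\item If $\lambda R>\|\psi_\cP\|$, then $\ip{\psi_\cQ}{y}\le m(\lambda)$ for all $y\in\K$ with $\|y-x\|\le\delta$.
\end{enumerate}
\end{proposition}

Given a target value and a trial portfolio, we choose $\lambda$ so that $m(\lambda)$ meets the target. In case~(iii), the trial portfolio meets the target for $V_h$. In case~(ii), we obtain a hyperplane that separates it from all portfolios that beat the target for $V_h^\theta$.

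We call $h$ \emph{piecewise linear} if it is affine between finitely many breakpoints and continuous at $0$ and $1$. Interior jumps are allowed. As an input, $h$ is given by its breakpoints, values, and one-sided limits, all rational.

\begin{theorem}\label{thm:algorithm}
Let $p=2$. There is a deterministic algorithm with the following property. Given rational $\theta,\eta\in(0,1]$, a $\theta$-instance, and a piecewise linear $h=\widehat h$, it returns $\widehat\w\in\W$ with
\[
V_h(\widehat\w)\le\min_{\w\in\W}V_h^\theta(\w)+\eta,
\]
in time polynomial in the size of $(P_0,\W,\epsilon,\theta,h)$ and in $\log(1/\eta)$.
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
Theorem~\ref{thm:algorithm} covers upper VaR, RVaR, and inter-quantile ranges. It also covers VaR itself. Indeed, the two versions of VaR have the same worst case over a ball of positive radius \citep[Proposition~4]{LMWW22}, and under \eqref{eq:theta} a ball in \eqref{eq:ball} has radius zero only if $G$ is a point mass.

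Smooth distortions can be interpolated. Let $h$ be H\"older continuous of order $\gamma>1/2$, as is the Tversky--Kahneman distortion with such a parameter $\gamma$, and let $h_n$ be its linear interpolant on $n$ equal cells. Then $|h-h_n|(t)\le C(t\wedge(1-t)\wedge n^{-1})^\gamma$, and Chebyshev's inequality gives $|\rho_h(y)-\rho_{h_n}(y)|\le C'n^{1/2-\gamma}\|y\|$ for all $y\in\K$.
\end{remark}

\section{Optimality of the diversified ball}\label{sec:hard}

\subsection{Hardness for general objectives}

Suppose it is known that some feasible portfolio has loss distribution $F$ and radius at most $\delta$. The following theorem shows that this knowledge does not help an efficient algorithm to avoid any prescribed distribution inside the diversified ball. No risk measure appears in the statement.

\begin{theorem}\label{thm:hard}
Fix $1\le p<\infty$, $\theta\ge0$, a rational distribution $F$, numbers $0\le\delta'<\delta$, and $H\in\M_p^\theta(F,\delta')$. It is NP-hard to distinguish between the following two kinds of $(\theta,1)$-instances.
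\begin{enumerate}[(a)]
\item Some $\w\in\W$ satisfies $F_{\w}=F$ and $\epsilon\|\w\|_2\le\delta$.
\item Every $\w\in\W$ satisfies $H\in\M_p(F_{\w},\epsilon\|\w\|_2)$.
\end{enumerate}
If $\delta^2>\theta\Var F$, the same holds for $\theta$-instances. In both cases, the assets may be taken to be uncorrelated, and $\W$ to be the long-only simplex cut by linear equations.
\end{theorem}

In the proof, portfolios mix conditionally independent copies of a loss with distribution $F$. The linear equations make it hard to decide whether a portfolio can hold a single copy in each scenario, or must spread its weight over many.

\begin{corollary}\label{cor:optimal}
Let $1\le p<\infty$, $\theta\ge0$, $\rho:\M_p\to\R$, and let $\Phi$ be a bound. Assume one of the following.
\begin{enumerate}[(A)]
\item $\mathrm P\ne\mathrm{NP}$, and a polynomial-time algorithm achieves $\Phi$ on $\theta$-instances.
\item $\Phi\ge S_\rho$, and $\w\mapsto\Phi(F_{\w},\epsilon\|\w\|_2)$ is quasi-convex on $\W$ for all $\theta$-instances.
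\end{enumerate}
Then, for every rational $F$ and every $\delta>\sqrt{\theta\Var F}$, the following hold.
\begin{enumerate}[(i)]
\item $\Phi(F,\delta)\ge S_\rho^\theta(F,\delta')$ for all $0\le\delta'<\delta$.
\item If $\rho=\rho_h$, $p=2$, and $0<\theta\le1$, then $\Phi(F,\delta)\ge S_h^\theta(F,\delta)$.
\item If $\rho=\rho_h$ with $h=\widehat h$ and $h^*\not\equiv0$, and $\theta=0$, then $\Phi(F,\delta)\ge\rho_{h^*}(F)+\delta\|\psi_{h^*}\|_{p'}$.
\end{enumerate}
If (A) or (B) holds for $(\theta,1)$-instances, then (i) holds for every $\delta>0$.
\end{corollary}

Every portfolio in a $\theta$-instance satisfies $\epsilon^2\|\w\|_2^2\ge\theta\Var F_{\w}$, so the restriction on $\delta$ excludes only the boundary case. By Theorem~\ref{thm:convex}, Theorem~\ref{thm:algorithm}, and part~(ii), the smallest convex counterpart and the best polynomial-time guarantee are the same function $S_h^\theta$. Part~(iii) shows that the envelope portfolio of \citet{LWW26} has an optimal guarantee when nothing is known about the covariance.

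\begin{example}[A defaultable position]\label{ex:default}
Let $p=2$, $\rho_h=\VaR_{0.95}$, $\theta=1/4$, and $\delta=0.05$. Let $F$ be the distribution of a loss equal to $1$ with probability $0.01$ and to $0$ otherwise. Then $\delta^2>\theta\Var F$, and
\[
S_h(F,\delta)=0.25,\qquad
S_h^\theta(F,\delta)=\frac{10-3\sqrt3}{16}\approx0.3002,\qquad
S_{h^*}(F,\delta)=0.2+\sqrt{0.05}\approx0.4236 .
\]
Suppose that a $\theta$-instance has a feasible portfolio with this distribution and radius, so that its optimal value is at most $0.25$. Minimizing worst-case ES guarantees a worst-case VaR of at most $0.424$. Theorem~\ref{thm:algorithm} guarantees $0.301$. No polynomial-time algorithm guarantees $0.300$ unless $\mathrm P=\mathrm{NP}$.
\end{example}

\subsection{VaR on the long-only simplex}

The linear equations in Theorem~\ref{thm:hard} cannot be removed for every objective; for instance, a concave function is minimized over the simplex at a vertex. They can be removed for VaR when the covariance is unrestricted. In the next result we also allow $\epsilon=0$.

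\begin{proposition}\label{prop:simplex}
Fix $1\le p<\infty$, $1/2<\alpha<1$, a rational distribution $F$, a rational $\epsilon\ge0$, and $\eta>0$. Let $\W=\{\w\ge0:\mathbf 1^\top\w=1\}$. Given an empirical benchmark, it is NP-hard to distinguish between the following cases.
\begin{enumerate}[(a)]
\item Some $\w\in\W$ satisfies $F_{\w}=F$.
\item Every $\w\in\W$ satisfies $V_{\VaR_\alpha}(\w)\ge\ES_\alpha(F)+\epsilon(1-\alpha)^{-1/p}-\eta$.
\end{enumerate}
\end{proposition}

In case~(a), the portfolio that minimizes worst-case ES has worst-case VaR at most $\ES_\alpha(F)+\epsilon(1-\alpha)^{-1/p}$, by \eqref{eq:envelope} and $\|\w\|_2\le1$. The threshold in~(b) is therefore sharp.

\section{General objectives and factor models}\label{sec:general}

We now match Theorem~\ref{thm:hard} for all finite orders and all law-invariant objectives, for competing portfolios with bounded losses. The bound is normalized to one.

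\begin{theorem}\label{thm:general}
Fix $1\le p<\infty$, a rational $\theta\ge0$, an integer $k\ge0$, and $\eta>0$. Given a $(\theta,k)$-instance, one can compute in polynomial time a list $\mathcal L\subseteq\W$, of length bounded in terms of $(p,\theta,k,\eta)$ only, with the following property. For every $\w\in\W$ with $|\w^\top\mathbf X_0|\le1$ almost surely, some $\widehat\w\in\mathcal L$ satisfies
\[
\M_p\bigl(F_{\widehat\w},\epsilon\|\widehat\w\|_2\bigr)\subseteq\M_p^\theta\bigl(F_{\w},\epsilon\|\w\|_2+\eta\bigr).
\]
Consequently, $V_\rho(\widehat\w)\le S_\rho^\theta(F_{\w},\epsilon\|\w\|_2+\eta)$ for every $\rho:\M_p\to\R$.
\end{theorem}

The list consists of solutions of convex quadratic programs. To select from it, one solves the inner problem a bounded number of times, which for distortion riskmetrics can be done by the methods of \citet{LWW26}.

Let $k\ge1$ and consider distributions $F$ on $[-1,1]$. By Theorem~\ref{thm:general}, the bound $S_\rho^\theta(F,\delta+\eta)$ is achievable for every $\eta>0$. By Corollary~\ref{cor:optimal}, unless $\mathrm P=\mathrm{NP}$, every achievable bound is at least $S_\rho^\theta(F,\delta-\eta)$ for rational $F$ and $0<\eta\le\delta$. Neither statement depends on $k$. In a model with a fixed number of factors, the limit of efficient optimization is therefore set by the residual covariance alone.

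\section{Concluding remarks}\label{sec:conclusion}

The gap between a worst-case distortion riskmetric and its concave-envelope bound splits into two parts. For order two, the part $S_{h^*}-S_h^\theta$ comes from the choice of method and can be removed without giving up convexity. The part $S_h^\theta-S_h$ belongs to the problem. No convex counterpart removes any of it, and neither does any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.

These are worst-case statements about guarantees of the form \eqref{eq:guarantee}. They leave room for methods that do better on particular instances or use more information about the benchmark. Three questions remain open. The list in Theorem~\ref{thm:general} is exponentially long in a power of $1/\eta$, and a faster method may exist for distortions when $p\ne2$ or $k\ge1$. We do not know whether the lower bound for $\theta>0$ persists on the plain simplex. Finally, the definition \eqref{eq:ball} relies on the Euclidean transport cost, and other costs may lead to other enlargements.

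\appendix
\section{Proofs and auxiliary results}\label{app}

\subsection{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(i) Taking $G=F$ gives $S_h\le S_h^\theta$. Let $H\in\M_p^\theta(F,\delta)$, with $G$ as in \eqref{eq:ball}, and write $\delta_G^2=\delta^2-\theta(\Var F-\Var G)$ with $\delta_G\ge0$. By \eqref{eq:envelope},
\begin{equation}\label{eq:sandwich}
\rho_h(H)\le\rho_{h^*}(H)\le\rho_{h^*}(G)+\delta_G\|\psi_{h^*}\|_{p'}\le\rho_{h^*}(F)+\delta_G\|\psi_{h^*}\|_{p'}\le S_{h^*}(F,\delta).
\end{equation}
Let $p=2$. Expanding the squares and applying \eqref{eq:cx} with $z=H^{-1}$ gives
\begin{equation}\label{eq:pyth}
W_2^2(H,F)\le W_2^2(H,G)+\Var F-\Var G .
\end{equation}
For $\theta\le1$, the right-hand side is at most $\delta^2+(1-\theta)\Var F$.

(ii) Let $G^{-1}$ be obtained by averaging $F^{-1}$ over each interval in $\mathcal I_h$. Then $G\cx F$ and $G^{-1}$ is flat on $\mathcal I_h$. Since $\psi_{h^*}$ is constant on these intervals, $\rho_{h^*}(G)=\rho_{h^*}(F)$. Lemma~\ref{lem:LWW} gives $S_h^0(F,\delta)\ge S_h(G,\delta)=S_{h^*}(F,\delta)$.

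Now let $p=2$ and $\theta>0$. Flatness implies equality by (i) and Lemma~\ref{lem:LWW}. Conversely, suppose that $H_n\in\M_2^\theta(F,\delta)$, with associated $G_n$, satisfy $\rho_h(H_n)\to S_{h^*}(F,\delta)$. Because $\psi_{h^*}\ne0$, \eqref{eq:sandwich} forces $\delta_{G_n}\to\delta$, and hence $\Var G_n\to\Var F$. By \eqref{eq:pyth}, $\limsup_nW_2(H_n,F)\le\delta$. The function $S_h(F,\cdot)$ is finite, and it is concave because $\rho_h$ is affine on quantile functions. It is therefore continuous at $\delta$, so $S_{h^*}(F,\delta)\le S_h(F,\delta)$. Lemma~\ref{lem:LWW} now gives flatness.
\end{proof}

\subsection{Proofs for Section~\ref{sec:convex}}

If $\cP$ is coarser than or equal to $\cQ$, then $\psi_\cP=(\psi_\cQ)_\cP$. We also use three standard properties of the projection $z$ of a $\cQ$-step function $f$ onto $\K$ \citep[see, e.g.,][]{BC90}. The function $z$ is a $\cQ$-step function. It equals $f_\cP$, where $\cP$ is the partition into the level sets of $z$. Finally, $\ip{f-z}{y}\le0$ for all $y\in\K$. We prove Proposition~\ref{prop:alternative} first, because it is used for Theorem~\ref{thm:convex}.

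\begin{proof}[Proof of Proposition~\ref{prop:alternative}]
(i) The projection is $1$-Lipschitz, so $m$ has Lipschitz constant $\theta\|x\|^2+s^2=\delta^2$. Since $x\in\K$, we have $\ip{z_\lambda}{x}\ge\ip{\psi_\cQ+\lambda\theta x}{x}$, which is the lower bound.

(ii) We have $z_\lambda=\psi_\cP+\lambda\theta x_\cP$. Hence $z_\lambda$ has integral $h(1)$, and
\[
\|z_\lambda-\psi_\cP\|^2+\theta(\lambda s)^2=\theta\lambda^2R^2\le\theta\|\psi_\cP\|^2 .
\]

(iii) The formula for $z_\lambda$ also gives $m(\lambda)=\ip{\psi_\cP}{x}+\lambda R^2$. Put
\[
\widetilde x=x-x_\cP,\qquad\widetilde y=y-y_\cP,\qquad c=\ip{\widetilde x}{\widetilde y},\qquad b=\|y_\cP-x_\cP\| .
\]
By orthogonality, $\|y-x\|\le\delta$ reads $b^2+\|\widetilde y-\widetilde x\|^2\le R^2+\theta\|\widetilde x\|^2$. Since $\theta\le1$,
\[
b^2\le R^2+\theta\bigl(\|\widetilde x\|^2-\|\widetilde y-\widetilde x\|^2\bigr)\le R^2+2\theta c .
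\]
The inequality $\ip{\psi_\cQ+\lambda\theta x-z_\lambda}{y}\le0$ gives $\ip{\psi_\cQ}{y}\le\ip{\psi_\cP}{y_\cP}-\lambda\theta c$. Using $\|\psi_\cP\|<\lambda R$, we obtain
\[
\ip{\psi_\cQ}{y}\le\ip{\psi_\cP}{x}+\lambda Rb-\lambda\theta c
\le\ip{\psi_\cP}{x}+\frac\lambda2\bigl(R^2+b^2\bigr)-\lambda\theta c\le m(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) Translating $F$ by $c$ adds $c\,h(1)$ to both sides of \eqref{eq:dual}. We may therefore assume that $x=F^{-1}$ has mean zero. Put $s=(\delta^2-\theta\|x\|^2)^{1/2}$, and let $\Psi$ be the right-hand side of \eqref{eq:dual}.

\emph{Step 1: $\Psi\le S_h^\theta(F,\delta)$.}
Suppose that $(z,\tau)\in\D_{\cP'}$ and that $z$ is a $\cP$-step function for a coarser partition $\cP$. Replacing $\psi_{\cP'}$ by $\psi_\cP$ lowers the left-hand side of the inequality in \eqref{eq:D} by $\|\psi_{\cP'}-\psi_\cP\|^2$, and the right-hand side by $\theta$ times this amount. Hence $(z,\tau)\in\D_\cP$.

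Fix a partition $\cQ$. The union of the sets $\D_{\cP'}$ over all $\cP'$ coarser than or equal to $\cQ$ is compact, and it contains $(h(1),0)$. Let $(z,\tau)$ maximize $\ip zx+\tau s$ over this union. It suffices to bound this maximum by $S_h^\theta(F,\delta)$.

Let $\cP$ be the partition into the level sets of $z$, so that $(z,\tau)\in\D_\cP$. Let $\mathcal E$ be the convex set defined like $\D_\cP$, but without the requirement of monotonicity. The values of $z$ on the cells of $\cP$ are strictly increasing, so $\mathcal E$ and $\D_\cP$ agree near $(z,\tau)$. Thus $(z,\tau)$ is a local, and hence global, maximizer of the linear objective on $\mathcal E$. Write $\kappa=\|\psi_\cP\|$ and $R=(s^2+\theta\|x_\cP\|^2)^{1/2}$. The Cauchy--Schwarz inequality for the vectors $((z-\psi_\cP)/\sqrt\theta,\tau)$ and $(\sqrt\theta x_\cP,s)$, with its equality case, gives
\[
\ip zx+\tau s=\ip{\psi_\cP}{x}+\kappa R,
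\qquad\text{and}\qquad z=\psi_\cP+\frac{\theta\kappa}{R}\,x_\cP\quad\text{if }R>0 .
\]
If $\kappa R=0$, let $y=x_\cP$. Otherwise let
\[
y=x_\cP+\frac R\kappa\,\psi_\cP=(1-\theta)x_\cP+\frac R\kappa\,z .
\]
In both cases $y$ is an increasing $\cP$-step function, and \eqref{eq:step} gives $\rho_h(y)=\ip zx+\tau s$. Moreover, $x_\cP$ is the quantile function of some $G\cx F$, and
\[
\|y-x_\cP\|^2+\theta\bigl(\|x\|^2-\|x_\cP\|^2\bigr)\le R^2+\theta\bigl(\|x\|^2-\|x_\cP\|^2\bigr)=\delta^2 .
\]
Hence $y$ is the quantile function of a member of $\M_2^\theta(F,\delta)$.

\emph{Step 2: $S_h^\theta(F,\delta)\le\Psi$.}
Let $H\in\M_2^\theta(F,\delta)$, with $G$ as in \eqref{eq:ball}, and put $y=H^{-1}$ and $g=G^{-1}$. Then $g$ has mean zero and
\begin{equation}\label{eq:feas}
\|y-g\|^2\le s^2+\theta\|g\|^2 .
\end{equation}
We show that \eqref{eq:feas} implies $\rho_h(y)\le\Psi$ for every $y\in\K$. This is clear for $y=0$, because $(h(1),0)\in\D$ gives $\Psi\ge0$.

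First let $y\ne0$ be a $\cQ$-step function. Since $\|y-g\|^2=\|y-g_\cQ\|^2+\|g-g_\cQ\|^2$ and $\theta\le1$,
\[
\|y-g_\cQ\|^2\le s^2+\theta\|g_\cQ\|^2 .
\]
The right-hand side is positive, as otherwise $y=g_\cQ=0$. Apply Proposition~\ref{prop:alternative} to $g_\cQ$ and $s$, and fix $v<\rho_h(y)=\ip{\psi_\cQ}{y}$. If $m(0)\ge v$, take $\lambda=0$, which falls under part~(ii) of that proposition. Otherwise, part~(i) provides $\lambda$ with $m(\lambda)=v$. The conclusion of part~(iii) then fails for $y$, so part~(ii) applies again. In both cases $(z_\lambda,\lambda s)\in\D$, and \eqref{eq:cx} gives
\[
v\le m(\lambda)=\ip{z_\lambda}{g}+\lambda s^2\le\ip{z_\lambda}{x}+(\lambda s)s\le\Psi .
\]
Hence $\rho_h(y)\le\Psi$.

Now let $y\ne0$ be arbitrary. The right-hand side of \eqref{eq:feas} is again positive. For $0<t<1$, the function $(1-t)y+tg$ satisfies \eqref{eq:feas} strictly, and its value $(1-t)\rho_h(y)+t\rho_h(g)$ tends to $\rho_h(y)$ as $t\downarrow0$. So we may assume that \eqref{eq:feas} is strict. Truncate $y$ at the integers $\pm M$, and round the result up to a multiple of $1/n$. Let $n\to\infty$ and then $M\to\infty$. The resulting step functions converge to $y$ in $L^2(0,1)$, so they eventually satisfy \eqref{eq:feas}. Their values under $\rho_h$ are Riemann sums, on $[-M,M]$, of the integrands defining $\rho_h(y)$. These integrands have bounded variation, so the values converge to $\rho_h(y)$. This proves \eqref{eq:dual}.

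(ii) Let $\mathbf A=\epsilon^2\mathbf I-\theta\bS\succeq0$. By (i),
\begin{equation}\label{eq:Vdual}
V_h^\theta(\w)=\sup_{(z,\tau)\in\D}\Bigl\{\ip{z}{F_{\w}^{-1}}+\tau\sqrt{\w^\top\mathbf A\w}\Bigr\}.
\end{equation}
Since $z$ is increasing, $X\mapsto\ip z{F_X^{-1}}$ is a distortion riskmetric with concave distortion, and hence convex. Thus \eqref{eq:Vdual} is a supremum of convex functions. The two inequalities, and with them finiteness, follow from Proposition~\ref{prop:basic}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We prove the guarantee with $3\eta$ in place of $\eta$, and we may assume that $\eta$ is a power of $1/2$. Let $\cQ$ be the partition generated by the points $j/N$ and the points $1-t$, where $t$ is a breakpoint of $h$. Since $h=\widehat h$, the function $h$ lies below its linear interpolant on the reflected grid. The two agree at $0$ and $1$. Therefore
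\begin{equation}\label{eq:interp}
\rho_h(y)\le\ip{\psi_\cQ}{y},\qquad y\in\K .
\end{equation}

\emph{Step 1: an oracle.}
Given rational $\w\in\W$ and $v$, we show how to do one of the following in polynomial time: \emph{accept} $\w$, in which case $V_h(\w)\le v+\eta$; or find a rational vector $\mathbf c$ with
\begin{equation}\label{eq:cut}
\mathbf c^\top\w\ge v\qquad\text{and}\qquad\mathbf c^\top\w'\le V_h^\theta(\w')\quad\text{for all }\w'\in\R^d .
\end{equation}
Apply Proposition~\ref{prop:alternative} with $x=F_{\w}^{-1}-\w^\top\bm\mu$ and $s^2=\w^\top\mathbf A\w$, so that $\delta=\epsilon\|\w\|_2$. Let $M(\lambda)=h(1)\w^\top\bm\mu+m(\lambda)$. For rational $\lambda$, the pool-adjacent-violators algorithm computes $z_\lambda$, $M(\lambda)$, $R^2$, and $\|\psi_\cP\|^2$ exactly.

If $M(0)\ge v$, take $\lambda=0$. If $M(0)<v$ and $\w=0$, accept, because $V_h(0)=0=M(0)$. In the remaining case $\delta>0$. By Proposition~\ref{prop:alternative}(i), bisection then finds a rational $\lambda$ with $v\le M(\lambda)\le v+\eta$ in polynomial time.

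If $\lambda^2R^2>\|\psi_\cP\|^2$, then $\lambda>0$. Proposition~\ref{prop:alternative}(iii) and \eqref{eq:interp} give $V_h(\w)\le M(\lambda)\le v+\eta$, and we accept. Otherwise $(z_\lambda,\lambda s)\in\D$. Sort the scenarios in increasing order of their loss under $\w$, let $\mathbf x(u)$ be the scenario of rank $\lceil Nu\rceil$, and put
\[
\mathbf c=\int_0^1z_\lambda(u)\,\mathbf x(u)\dd u+\lambda\mathbf A\w .
\]
Then $\mathbf c^\top\w=M(\lambda)\ge v$. The rearrangement inequality, the Cauchy--Schwarz inequality, and \eqref{eq:Vdual} give
\[
\mathbf c^\top\w'\le\ip{z_\lambda}{F_{\w'}^{-1}}+\lambda s\sqrt{(\w')^\top\mathbf A\w'}\le V_h^\theta(\w').
\]

\emph{Step 2: the ellipsoid method.}
From the input we can compute $C$ with $|h(t)-th(1)|\le C(t\wedge(1-t))$ on $[0,1]$. This gives $|\rho_h(y)|\le(C+|h(1)|)\|y\|$. Members of $\M_2^\theta(F,\delta)$ satisfy $\|H^{-1}\|\le\|F^{-1}\|+\delta$. Hence we can compute $B\ge1$, of polynomial size, with $|V_h^\theta|\le B$ on $\W$. Let $\w^*$ minimize $V_h^\theta$ on $\W$, with value $v^*$, and define
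\[
\W_v=\{\w'\in\W:V_h^\theta(\w')<v\}.
\]
We work in the affine hull of $\W$, which can be computed in polynomial time and which we may assume has positive dimension. If $v\ge v^*+\eta$, convexity gives
\[
\W_v\supseteq\w^*+\frac{\eta}{4B}(\W-\w^*).
\]
In that case the volume of $\W_v$ is at least $2^{-K}$, for a known $K$ that is polynomial in the input size and $\log(1/\eta)$.

For a given $v$, run the central-cut ellipsoid method \citep[Section~3.2]{GLS88} from a ball containing $\W$. At a center outside $\W$, cut with a violated constraint. At a center $\w\in\W$, call the oracle, and stop if it accepts. Otherwise, \eqref{eq:cut} gives $\W_v\subseteq\{\w':\mathbf c^\top\w'<\mathbf c^\top\w\}$. This is a valid cut, unless $\mathbf c$ is orthogonal to the affine hull, in which case $\W_v$ is empty and we stop. After polynomially many steps the ellipsoid has volume below $2^{-K}$. Thus each run either returns $\w\in\W$ with $V_h(\w)\le v+\eta$, or shows that $v<v^*+\eta$.

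Finally, bisect on $v\in[-B,2B]$. Keep a lower endpoint $v_-<v^*+\eta$ and an upper endpoint $v_+$ whose run returned a portfolio. The initial endpoints have these properties. Once $v_+-v_-\le\eta$, the portfolio returned at $v_+$ satisfies $V_h\le v_++\eta\le v^*+3\eta$.
\end{proof}

\subsection{Results and proofs for Section~\ref{sec:hard}}

A \emph{Label Cover} instance consists of a bipartite graph with edge set $E$ and a map $\pi_e:\{1,\dots,L\}\to\{1,\dots,L\}$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. We use the following consequence of the PCP theorem and parallel repetition.

\begin{lemma}[\citealp{ALMSS98}; \citealp{R98}]\label{lem:LC}
For every $\zeta>0$ there is $L$ such that it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\zeta$ of the edges.
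\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Step 1: constants.}
There is $G_0\cx F$ with $W_p^2(H,G_0)+\theta(\Var F-\Var G_0)<\delta^2$. By the theorem of \citet{S65}, there are $Y_0\sim G_0$ and $X\sim F$ with $\E[X\mid Y_0]=Y_0$. Let $T$ be the cell of a fine grid that contains $Y_0$. Then $T$ takes finitely many values, and $\E[X\mid T]=\E[Y_0\mid T]$ is uniformly close to $Y_0$. Next, replace the positive conditional probabilities $\p(T=t\mid X=x)$ by nearby rational ones. This keeps $X\sim F$ and changes the distribution of $\E[X\mid T]$ arbitrarily little in $W_{p\vee2}$. We obtain a pair $(T,X)$ with rational joint probabilities such that $Y=\E[X\mid T]$ and its distribution $G$ satisfy
\[
W_p^2(H,G)+\theta\Delta<\delta^2,\qquad\text{where}\quad\Delta=\E(X-Y)^2=\Var F-\Var G .
\]
Choose positive rational numbers $a<a'$ and $b$ with
\[
a^2\ge\theta\Delta,\qquad b>W_p(H,G),\qquad(a')^2+b^2\le\delta^2 .
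\]
If $\delta^2>\theta\Var F=\theta\Delta+\theta\Var G$, we also require $b^2\ge\theta\Var G$. Let $D$ be the diameter of the support of $F$, and choose a rational $\zeta\in(0,1)$ with
\begin{equation}\label{eq:zeta}
D\zeta^{1/(p\vee2)}\le b-W_p(H,G).
\end{equation}
All these objects are fixed before the reduction starts.

\emph{Step 2: the instance.}
Take a Label Cover instance as in Lemma~\ref{lem:LC}. Choose a rational $\epsilon$ with $a\le\epsilon\sqrt{|E|}\le a'$, and put $w=b/\epsilon$. Let $X^{(1)},\dots,X^{(L)}$ be conditionally independent given $T$, each with the conditional distribution of $X$. Let $\mathbf e$ be an independent, uniformly distributed edge. There is a base asset with loss $Y/w$. For each edge $e$ and label $i$, there is an asset with loss
\[
\mathbf 1_{\{\mathbf e=e\}}\bigl(X^{(i)}-Y\bigr).
\]
After repeating scenarios, this benchmark is an empirical distribution with $O(|E|)$ rational scenarios.

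The assets are uncorrelated. The base asset has variance $\Var G/w^2$, and each other asset has variance $\Delta/|E|$. Since $\theta\Delta/|E|\le\epsilon^2$, we have a $(\theta,1)$-instance, with the base asset as the factor. If $b^2\ge\theta\Var G$, then also $\theta\Var G/w^2\le\epsilon^2$, and we have a $\theta$-instance.

Write $\omega_0$ for the weight of the base asset and $\w_e=(\omega_{e,1},\dots,\omega_{e,L})$. The polytope $\W$ is defined by the following conditions:
\begin{itemize}
\item $\omega_0=w$, and each $\w_e$ is a probability vector;
\item $\w_e=\w_{e'}$ if $e$ and $e'$ have the same left endpoint;
\item $\pi_e\w_e=\pi_{e'}\w_{e'}$ if $e$ and $e'$ have the same right endpoint.
\end{itemize}
Here $\pi_e\w_e$ is the image of the probability vector $\w_e$ under $\pi_e$. For $\w\in\W$,
\[
\w^\top\mathbf X_0=\sum_{i=1}^L\omega_{\mathbf e,i}X^{(i)} .
\]
Put $q(\w)=|E|^{-1}\sum_e\|\w_e\|_2^2$. Conditional independence gives
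\begin{equation}\label{eq:L2}
\E\bigl(\w^\top\mathbf X_0-Y\bigr)^2=\Delta\,q(\w).
\end{equation}
We have $\Delta\le D^2$ and $|\w^\top\mathbf X_0-Y|\le D$. Hence $W_p(F_{\w},G)\le Dq(\w)^{1/(p\vee2)}$. Since $\epsilon\|\w\|_2\ge\epsilon w=b$, \eqref{eq:zeta} and the triangle inequality yield, for $\w\in\W$,
\begin{equation}\label{eq:key}
q(\w)\le\zeta\quad\Longrightarrow\quad H\in\M_p\bigl(F_{\w},\epsilon\|\w\|_2\bigr).
\end{equation}

\emph{Step 3: the two cases.}
Suppose that some labeling satisfies all edges. Let $\w_e$ be the unit vector of the label of the left endpoint of $e$. Then $\w\in\W$, $F_{\w}=F$, and $\epsilon^2\|\w\|_2^2=\epsilon^2(w^2+|E|)\le\delta^2$. This is case~(a).

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $\w\in\W$. Label the vertices independently at random. For a left vertex use the common vector $\w_e$ of its edges, and for a right vertex use the common vector $\pi_e\w_e$. Edge $e$ is satisfied with probability $\|\pi_e\w_e\|_2^2\ge\|\w_e\|_2^2$. Averaging over $e$ gives $q(\w)\le\zeta$. By \eqref{eq:key}, this is case~(b).

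The polytope $\W$ can be empty only in the second case, and linear programming detects this. We then output the construction with one edge and $L\ge1/\zeta$ labels, with all weights $\omega_{e,i}$ fixed at $1/L$. Its only portfolio has $q(\w)\le\zeta$.

Finally, the weights of every $\w\in\W$ are nonnegative and sum to $w+|E|$. Divide the weights by this number, and multiply the asset losses and $\epsilon$ by it. This places $\W$ in the long-only simplex. It does not affect $F_{\w}$, $\epsilon\|\w\|_2$, or the covariance conditions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
(i) Suppose that $\rho(H)>\Phi(F,\delta)$ for some $H\in\M_p^\theta(F,\delta')$. We use the construction above for this $H$, with $q$ computed from the weights before normalization.

Assume (A), and run the algorithm on the constructed instance. If all edges can be satisfied, some returned portfolio has $V_\rho(\widehat\w)\le\Phi(F,\delta)<\rho(H)$. By \eqref{eq:key}, it has $q(\widehat\w)>\zeta$. In the other case, every feasible portfolio has $q\le\zeta$. Evaluating $q$ on the output therefore solves the problem of Lemma~\ref{lem:LC} in polynomial time, a contradiction.

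Assume (B), and take one edge and $L\ge1/\zeta$ labels. Then $\W$ has $L$ vertices, each with $F_{\w}=F$ and $\epsilon\|\w\|_2\le\delta$. Their average $\overline\w$ has $q(\overline\w)=1/L\le\zeta$. By \eqref{eq:key} and quasi-convexity,
\[
\rho(H)\le V_\rho(\overline\w)\le\Phi\bigl(F_{\overline\w},\epsilon\|\overline\w\|_2\bigr)\le\Phi(F,\delta),
\]
again a contradiction. The condition $\delta^2>\theta\Var F$ was used only to obtain $\theta$-instances rather than $(\theta,1)$-instances. This proves the last assertion of the corollary as well.

(ii) By \eqref{eq:dual}, $S_h^\theta(F,\delta)$ is a finite convex function of $(\delta^2-\theta\Var F)^{1/2}$. It is therefore continuous for $\delta>\sqrt{\theta\Var F}$, and we let $\delta'\uparrow\delta$ in (i).

(iii) Combine (i) with Proposition~\ref{prop:basic}(ii) and \eqref{eq:envelope}, and let $\delta'\uparrow\delta$.
\end{proof}

\begin{proof}[Calculations for Example~\ref{ex:default}]
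By Remark~\ref{rem:scope}, we may use upper VaR. The least squared $W_2$-distance from $G$ to a distribution with upper VaR at least $v$ is $\int_{0.95}^1(v-g(u))_+^2\dd u$, where $g=G^{-1}$. For $G=F$ and $0\le v\le1$, this equals $0.04v^2$. Hence $S_h(F,\delta)=0.25$. The value of $S_{h^*}$ follows from \eqref{eq:envelope}.

Here $G\cx F$ means that $0\le g\le1$ and $\int_0^1g(u)\dd u=0.01$, and then $\Var F-\Var G=\int_0^1g(u)(1-g(u))\dd u$. Let $v$ be near $0.3002$, and put $c=\theta-2(1-v)(1-\sqrt{1-\theta})>0$. We claim that
\begin{equation}\label{eq:tangent}
(v-t)_+^2+\theta t(1-t)\ge c(1-t),\qquad 0\le t\le1 .
\end{equation}
For $t\le v$, the difference of the two sides is $\bigl(\sqrt{1-\theta}\,(1-t)-(1-v)\bigr)^2$. The case $t=v$ gives $\theta v\ge c$, which settles $t\ge v$.

Integrating \eqref{eq:tangent} with $t=g(u)$ over $(0.95,1)$ shows that the cost in \eqref{eq:ball} of reaching the level $v$ is at least $0.04c$. Equality in \eqref{eq:tangent} holds at $t=1$ and at $t^*=1-(1-v)/\sqrt{1-\theta}\approx0.192$. Since $t^*<0.2$, there is an admissible $g$ that vanishes on $(0,0.95]$ and takes only the values $t^*$ and $1$ on $(0.95,1)$. The least cost is therefore exactly $0.04c$. Solving $0.04c=\delta^2$ gives $v=(10-3\sqrt3)/16$.
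\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
We may assume that $\eta<1/2$ is rational, and it suffices to prove (b) with a constant multiple of $\eta$. Choose a rational $\alpha'\in(1/2,\alpha)$ such that $v=\ES_{\alpha'}(F)\ge\ES_\alpha(F)-\eta$. Put $\gamma=\alpha-\alpha'$, so that $1/2-\gamma>1-\alpha$. With $U$ uniform on $(0,1)$, let $X=F^{-1}(U)$ and $T=\mathbf 1_{\{U>\alpha'\}}$. Then $Y=\E[X\mid T]$ equals $v$ on $\{T=1\}$.

Use the assets and the polytope from the proof of Theorem~\ref{thm:hard}, with $\zeta$ so small that $\Delta\zeta<\gamma\eta^2$, and with $w=|E|/\eta$. Normalize the weights and losses as there, but keep the given radius $\epsilon$. The polytope has the form $\W_0=\{\w\in\W:\mathbf B\w=0\}$, where $\mathbf B$ is a rational matrix with $m$ rows, and $\omega_0\ge1-\eta$ on $\W_0$. Write $r(\w)=\|\mathbf B\w\|_\infty$.

By the sensitivity theorem for linear systems \citep[Theorem~10.5]{S86}, the distance from $\w\in\W$ to $\W_0$ is at most $r(\w)$ times a computable constant of polynomial size. Hence there is a rational $r_1>0$, of polynomial size, with the following property. If $r(\w)\le r_1$, then $\omega_0\ge1-2\eta$, and the loss of $\w$ is within $\eta$ of the loss of some member of $\W_0$ in every scenario. In the second case of Lemma~\ref{lem:LC}, \eqref{eq:L2} and Chebyshev's inequality then give
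\begin{equation}\label{eq:cheb}
r(\w)\le r_1\quad\Longrightarrow\quad\p\bigl(T=1,\ \w^\top\mathbf X_0\ge v-2\eta\bigr)>1-\alpha'-\gamma=1-\alpha .
\end{equation}

We now enforce the equations by adding noise. Let $Q_{\w}(j)=\sum_{l=1}^m(\mathbf B\w)_l\,j^{l-1}$. Let $J$ be uniform on $\{1,\dots,n\}$, where $n\ge m/\gamma$ and $n=O(m)$, and let $\xi$ be a symmetric random sign. They are independent of each other and of all earlier variables. Any $m$ values of $Q_{\w}$ determine $\mathbf B\w$ through an integer Vandermonde matrix. By Cramer's rule, there is $K$ of polynomial size such that
\[
|Q_{\w}(j)|\le Kr(\w)\ \text{ for all }j\le n,\qquad
|Q_{\w}(j)|\ge r(\w)/K\ \text{ for all but at most $m-1$ values }j\le n .
\]
Let $\Gamma\ge1$ be a rational upper bound, of polynomial size, on $\|\mathbf X_0\|_\infty+|v|+\epsilon(1-\alpha)^{-1/p}$ over all scenarios. Set
\[
M_1=\frac{K\Gamma}{r_1},\qquad r_0=r_1\wedge\frac{\eta}{KM_1},\qquad M_0=\frac{K\Gamma}{r_0}\ge M_1 .
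\]
Define the new loss of $\w$ by $Z_{\w}=\w^\top\mathbf X_0+\xi M_TQ_{\w}(J)$. It is linear in $\w$, so it defines an empirical benchmark of polynomial size. The noise vanishes on $\W_0$. Hence the first case of Lemma~\ref{lem:LC} gives (a).

Consider the second case, and fix $\w\in\W$. If $r(\w)>0$, the event $A=\{\xi Q_{\w}(J)\ge r(\w)/K\}$ has probability at least $(1-\gamma)/2$ and is independent of $T$. There are three possibilities.
\begin{itemize}
\item If $r(\w)>r_1$, the noise is at least $\Gamma$ on $A$. Thus $Z_{\w}\ge v+\epsilon(1-\alpha)^{-1/p}$ with probability at least $(1-\gamma)/2>1-\alpha$.
\item If $r_0<r(\w)\le r_1$, then $Z_{\w}\ge v$ on $A\cap\{T=0\}$. Also, $Z_{\w}\ge v-2\eta$ on the event in \eqref{eq:cheb} whenever the noise is nonnegative. These two disjoint events have total probability at least $\alpha'(1-\gamma)/2+(1-\alpha'-\gamma)/2\ge1/2-\gamma>1-\alpha$.
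\item If $r(\w)\le r_0$, the noise is at most $\eta$ in absolute value on $\{T=1\}$. By \eqref{eq:cheb}, $Z_{\w}\ge v-3\eta$ with probability greater than $1-\alpha$.
\end{itemize}
In the first possibility, (b) holds already for $\VaR_\alpha(Z_{\w})$. In the other two, $\VaR_\alpha(Z_{\w})\ge v-3\eta$ and $\|\w\|_2\ge1-2\eta$. Raise the quantile function of $Z_{\w}$ on $(\beta,1)$ by $\epsilon\|\w\|_2(1-\beta)^{-1/p}$, and let $\beta\uparrow\alpha$. This gives
\[
V_{\VaR_\alpha}(\w)\ge v-3\eta+(1-2\eta)\,\epsilon(1-\alpha)^{-1/p},
\]
which is (b) with a constant multiple of $\eta$.
\end{proof}

\subsection{Proof for Section~\ref{sec:general}}

The proof combines linear formulations of dominance constraints \citep{DR03} with a grid over the nonconvex directions of a quadratic form \citep{V92}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mathbf A=\epsilon^2\mathbf I-\theta(\bS-\bS_0)\succeq0$. Symmetric Gaussian elimination and rescaling give $\bS_0=\sum_{j=1}^kc_j\mathbf b_j\mathbf b_j^\top$, with rational vectors $\mathbf b_j$ and rational $c_j\in[1,4]$. Let $\W_1$ be the polytope of all $\w\in\W$ whose loss lies in $[-1,1]$ in every scenario. On $\W_1$ we have $\w^\top\bS_0\w\le\Var F_{\w}\le1$, so $|\mathbf b_j^\top\w|\le1$.

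Fix a positive integer $n$. For each choice of $\ell_1,\dots,\ell_n,\beta_1,\dots,\beta_k$ among the multiples of $1/n$ in $[-1,1]$, minimize $\w^\top\mathbf A\w$ over $\w\in\W_1$ subject to
\[
\Lambda_{F_{\w}}(i/n)\le\ell_i\ \ (i\le n),\qquad
\w^\top\bm\mu\ge\ell_n-\frac1n,\qquad
\beta_j-\frac1n\le\mathbf b_j^\top\w\le\beta_j\ \ (j\le k).
\]
We have $\Lambda_{F_{\w}}(t)=\min_{c\in\R}\{tc+\E(\w^\top\mathbf X_0-c)_+\}$ \citep{RU02}. Each problem is therefore a convex quadratic program of polynomial size, and can be solved exactly in polynomial time \citep{KTK80}. Let $\mathcal L$ consist of one point of $\W$ and one solution of each feasible program. There are $(2n+1)^{n+k}$ programs.

Fix $\w\in\W_1$, and write $F=F_{\w}$ and $\delta=\epsilon\|\w\|_2$. Round each $\Lambda_F(i/n)$ and each $\mathbf b_j^\top\w$ up to a multiple of $1/n$. Then $\w$ is feasible for the corresponding program. Let $\widehat\w\in\mathcal L$ be its solution, with loss distribution $\widehat F$ and $\widehat\delta=\epsilon\|\widehat\w\|_2$. We have $\widehat\w^\top\mathbf A\widehat\w\le\w^\top\mathbf A\w$ and $|\widehat\w^\top\bS_0\widehat\w-\w^\top\bS_0\w|\le8k/n$. Hence
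\begin{equation}\label{eq:budget}
\widehat\delta^2-\theta\Var\widehat F\le\delta^2-\theta\Var F+\frac{8k\theta}n .
\end{equation}
The functions $\Lambda_F$ and $\Lambda_{\widehat F}$ are $1$-Lipschitz. The constraints thus give $\Lambda_{\widehat F}\le\Lambda_F+2/n$ on $[0,1]$ and $|\Lambda_{\widehat F}(1)-\Lambda_F(1)|\le1/n$.

Let $\widetilde F$ be the translate of $\widehat F$ with the same mean as $F$, so that $\Lambda_{\widetilde F}\le\Lambda_F+3/n$. The function $\Lambda_{\widetilde F}\wedge\Lambda_F$ is concave and Lipschitz, and it agrees with $\Lambda_F$ at $0$ and $1$. It therefore equals $\Lambda_G$ for some $G\cx F$, and $G$ is supported in $[-1,1]$. The function $f=\Lambda_{\widetilde F}-\Lambda_G$ vanishes at $0$ and $1$, satisfies $0\le f\le3/n$, and has a derivative of total variation at most $4$. Integration by parts gives
\[
W_2^2(\widetilde F,G)=\int_0^1f'(t)^2\dd t=-\int_{(0,1)}f\dd f'\le\frac{12}n .
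\]
Thus $W_2(\widehat F,G)\le\sqrt{12/n}+1/n$. Both distributions are supported in $[-1,1]$. Hence $W_p(\widehat F,G)\le\gamma_n$ and $|\Var\widehat F-\Var G|\le\gamma_n$, where $\gamma_n$ depends only on $n$ and $p$ and tends to zero.

Let $H\in\M_p(\widehat F,\widehat\delta)$. Then $W_p(H,G)\le\widehat\delta+\gamma_n$, and \eqref{eq:budget} gives
\begin{align*}
\Bigl[W_p^2(H,G)+\theta(\Var F-\Var G)\Bigr]^{1/2}
&\le\gamma_n+\Bigl[\widehat\delta^2+\theta(\Var F-\Var G)\Bigr]^{1/2}\\
&\le\delta+\gamma_n+\Bigl[\theta\gamma_n+\frac{8k\theta}n\Bigr]^{1/2}.
\end{align*}
For $n$ large enough in terms of $(p,\theta,k,\eta)$, the last expression is at most $\delta+\eta$. Thus $H\in\M_p^\theta(F,\delta+\eta)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alfonsi et al.(2020)]{ACJ20}
Alfonsi, A., Corbetta, J. and Jourdain, B. (2020). Sampling of probability measures in the convex order by Wasserstein projection. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 1706--1729.

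\bibitem[Alibert et al.(2019)]{ABC19}
Alibert, J.-J., Bouchitt\'e, G. and Champion, T. (2019). A new class of costs for optimal transport planning. \emph{European Journal of Applied Mathematics}, 30, 1229--1263.

\bibitem[Arora et al.(1998)]{ALMSS98}
Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 501--555.

\bibitem[Bellare and Rogaway(1995)]{BR95}
Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. \emph{Mathematical Programming}, 69, 429--441.

\bibitem[Benati and Rizzi(2007)]{BR07}
Benati, S. and Rizzi, R. (2007). A mixed integer linear programming formulation of the optimal mean/Value-at-Risk portfolio problem. \emph{European Journal of Operational Research}, 176, 423--434.

\bibitem[Bernard et al.(2024)]{BPV24}
Bernard, C., Pesenti, S. M. and Vanduffel, S. (2024). Robust distortion risk measures. \emph{Mathematical Finance}, 34, 774--818.

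\bibitem[Best and Chakravarti(1990)]{BC90}
Best, M. J. and Chakravarti, N. (1990). Active set algorithms for isotonic regression; a unifying framework. \emph{Mathematical Programming}, 47, 425--439.

\bibitem[Carr et al.(2000)]{CFLP00}
Carr, R. D., Fleischer, L. K., Leung, V. J. and Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. \emph{Proceedings of SODA 2000}, 106--115.

\bibitem[Chen et al.(2024)]{CKW24}
Chen, Z., Kuhn, D. and Wiesemann, W. (2024). Data-driven chance constrained programs over Wasserstein balls. \emph{Operations Research}, 72, 410--424.

\bibitem[Dentcheva and Ruszczy\'nski(2003)]{DR03}
Dentcheva, D. and Ruszczy\'nski, A. (2003). Optimization with stochastic dominance constraints. \emph{SIAM Journal on Optimization}, 14, 548--566.

\bibitem[Feige and Lov\'asz(1992)]{FL92}
Feige, U. and Lov\'asz, L. (1992). Two-prover one-round proof systems: Their power and their problems. \emph{Proceedings of STOC 1992}, 733--744.

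\bibitem[F\"ollmer and Schied(2016)]{FS16}
F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance: An Introduction in Discrete Time}. Fourth edition. De Gruyter.

\bibitem[Gozlan et al.(2017)]{GRST17}
Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. \emph{Journal of Functional Analysis}, 273, 3327--3405.

\bibitem[Gr\"otschel et al.(1988)]{GLS88}
Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Jiang and Xie(2025)]{JX25}
Jiang, N. and Xie, W. (2025). ALSO-X\#: Better convex approximations for distributionally robust chance constrained programs. \emph{Mathematical Programming}.

\bibitem[Kozlov et al.(1980)]{KTK80}
Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5), 223--228.

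\bibitem[Kusuoka(2001)]{K01}
Kusuoka, S. (2001). On law invariant coherent risk measures. \emph{Advances in Mathematical Economics}, 3, 83--95.

\bibitem[Liu et al.(2022)]{LMWW22}
Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. \emph{Mathematics of Operations Research}, 47, 2494--2519.

\bibitem[Liu, Vanduffel and Bernard(2026)]{LVB26}
Liu, P., Vanduffel, S. and Bernard, C. (2026). Robust distortion riskmetrics over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021.

\bibitem[Liu, Wang and Wang(2026)]{LWW26}
Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

\bibitem[Mao et al.(2025)]{MWW25}
Mao, T., Wang, R. and Wu, Q. (2025). Model aggregation for risk evaluation and robust optimization. \emph{Management Science}.

\bibitem[Nemirovski and Shapiro(2006)]{NS06}
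Nemirovski, A. and Shapiro, A. (2006). Convex approximations of chance constrained programs. \emph{SIAM Journal on Optimization}, 17, 969--996.

\bibitem[Pesenti et al.(2025)]{PWW25}
Pesenti, S. M., Wang, Q. and Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. \emph{Mathematical Programming}, 213, 51--106.

\bibitem[Raz(1998)]{R98}
Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 763--803.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26, 1443--1471.

\bibitem[Schrijver(1986)]{S86}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Shen and Jiang(2021)]{SJ21}
Shen, H. and Jiang, R. (2021). Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486.

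\bibitem[Strassen(1965)]{S65}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 423--439.

\bibitem[Tversky and Kahneman(1992)]{TK92}
Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty}, 5, 297--323.

\bibitem[Vavasis(1992)]{V92}
Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57, 279--311.

\bibitem[Wang et al.(2020)]{WWW20}
Wang, Q., Wang, R. and Wei, Y. (2020). Distortion riskmetrics on general spaces. \emph{ASTIN Bulletin}, 50, 827--851.

\bibitem[Wang et al.(2026)]{WJS26}
Wang, Y., Jiang, N. and Shen, H. (2026). On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

\bibitem[Xie(2021)]{X21}
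Xie, W. (2021). On distributionally robust chance constrained programs with Wasserstein distance. \emph{Mathematical Programming}, 186, 115--155.

\bibitem[Xie and Ahmed(2020)]{XA20}
Xie, W. and Ahmed, S. (2020). Bicriteria approximation of chance-constrained covering problems. \emph{Operations Research}, 68, 516--533.

\end{thebibliography}

\end{document}
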